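\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1.3in]{geometry}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Lip}{\mathrm{Lip}}

\begin{document}

\title{No Monte Carlo Gain from Depth:\\
Error-Correcting ResNets and the Exact Cost of Composition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Jacot showed that the circuit complexity of real functions behaves like a
norm in the `Harder than Monte Carlo' (HTMC) regime $\gamma>2$, where
sampling raises the exponent of the triangle inequality from
$\frac{\gamma}{\gamma+1}$ to $1$. For compositions his exponent stays at
$\frac{\gamma}{\gamma+1}$. This is the origin of the power $\frac23$ in his
ResNet complexity, a power that also appears in the standard covering number
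bounds for deep networks. We prove that it cannot be raised. The composition
inequality is sharp up to a constant, at every depth and for every sequence
of layer norms. Adding up the layers of a ResNet with a power
$p\in[\frac23,1)$ guarantees the rate $\gamma=\frac{p}{1-p}$ and no better,
even among networks in which every block of consecutive layers is
$O(1)$-Lipschitz. At $p=1$ the measure collapses: \emph{every} Boolean
function of $n$ bits has complexity $O(n^6)$. The examples are ResNets that
decode an error-correcting code written along their depth.
\end{abstract}

\section{Introduction}

Complicated functions are built from simple ones by adding and by composing,
and one would like a measure of complexity that is subadditive under both
operations. Jacot \cite{jacot} studies a natural candidate, the HTMC norm
$\|f\|_{M^\gamma}$. It is the least $r$ such that, for all $\epsilon$, some
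circuit of size $(r/\epsilon)^\gamma$ approximates $f$ within $\epsilon$.

If $L$ functions of norm one are approximated separately and their errors
are added, the result has norm at most about $L^{1+1/\gamma}$. This holds for
a sum, and also for a composition whose later layers do not amplify errors.
For sums, Jacot's discovery is that random errors cancel, which brings the
bound down to $L$ when $\gamma>2$. His Poisson pruning heuristic predicts the
same cancellation between the layers of a ResNet. His theorems do not capture
it, and this is why his rigorous complexity measure adds up the layers with a
power $\frac23$ instead of $1$.

We show that in the worst case there is no such cancellation:
\begin{itemize}
\item Composition law: the bound $L^{1+1/\gamma}$ is attained, and so is its
analogue for any sequence of layer norms.
\item Stable ResNets: the loss does not come from exploding Jacobians. It
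survives, up to an arbitrarily small change in the exponent, when every block
of consecutive layers has a bounded Lipschitz constant on the whole space.
It disappears if one bounds the \emph{product} of the Lipschitz constants.
\item Collapse: with the power $1$, all $2^{2^n}$ Boolean functions have
complexity polynomial in $n$. A measure that is subadditive under
Lipschitz-weighted composition therefore cannot serve as an Occam's razor.
\end{itemize}
The mechanism is the same throughout. Each layer contributes a few symbols of
a codeword, with a tiny amplitude. A decoder depends only weakly on each
symbol, so every layer is cheap. Yet it returns the whole message at full
amplitude, so no sparse sample of the layers can replace them.

\subsection{Related Works}

\textbf{The power $\frac23$:} Covering the layers one at a time and
optimizing their accuracies gives bounds in terms of
$(\sum_\ell r_\ell^{2/3})^{3/2}$ \cite{bft,hsu}. Wei and Ma \cite{weima}
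replaced the products of norms in the weights $r_\ell$ by norms of interlayer
Jacobians, and \cite{jacot} uses the Lipschitz constant from a layer to the
output. The lower bounds of \cite{bft,grs} concern the product of norms and
do not address this power. We know of no earlier example showing that it is
needed. Ours applies to weights of the Jacobian or Lipschitz type, and not
to products of norms.

\textbf{Sampling across layers:} Multilevel Monte Carlo \cite{giles} gives
the convexity of the HTMC norm. Randomized approximations have since been
used in this regime along the steps of a diffusion \cite{mlem} and of convex
optimization \cite{paing}. Earlier, sampling was used to compress networks
of bounded path norm \cite{barron}, and Arora et al.\ \cite{arora} compressed
networks under an assumption that noise propagates almost linearly. Our
examples show that bounded Jacobians cannot replace such extra structure.

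\textbf{Memorization:} Deep networks can store large tables by bit extraction
\cite{yarotsky,vardi}, using intermediate maps with enormous Lipschitz
constants. We use many layers instead, and keep all intermediate maps stable.

\textbf{Coding theory:} We encode tables by their low-degree extension
\cite{bfls}. Passing confidences between the levels of a recursive decoder
goes back to Forney \cite{forney} and Tanner \cite{tanner}. The closest idea
to ours is in the stream-decodable codes of Gupta and Zhang \cite{gz} and of
Gupta, Guruswami and Singhal \cite{ggs}, where a randomized algorithm with
little memory decodes a corrupted stream recursively, keeping guesses and
confidences. We need a decoder of this kind that is deterministic and
Lipschitz from every state, and whose total movement is bounded.

\section{Setup and Main Results}

We write $f_{j:i}=f_j\circ\dots\circ f_i$ and $\sigma(t)=\max\{t,0\}$. Vector
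norms and Lipschitz constants are Euclidean unless indicated otherwise, and
$\|r\|_p=(\sum_\ell r_\ell^p)^{1/p}$ also for $p<1$. A \emph{box} is a set
$\prod_i[-c_i,c_i]$.

\subsection{Composition of circuits}

A circuit of AND, OR and NOT gates reads signs and leading binary digits of
the coordinates $x_i/c_i$ of a point in a box, and writes its output in
binary. The digits read and written count towards its size. As in
\cite{jacot}, the output may be multiplied by a real constant for free, and
the empty circuit computes $0$. Let $C(f,\epsilon)$ be the least size of a
circuit within $\epsilon$ of $f$ in $L_2(\pi)$, and
\[
\|f\|_{M^\gamma(\pi)}^\gamma=\sup_{\epsilon>0}\epsilon^\gamma C(f,\epsilon).
\]
Uniform approximation on the box defines $\|f\|_{M^\gamma(L_\infty)}$, which
dominates $\|f\|_{M^\gamma(\pi)}$ for all $\pi$.

Suppose that each $f_\ell$ maps a box $B_{\ell-1}$ into a box $B_\ell$, that
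$\|f_\ell\|_{M^\gamma(L_\infty)}\le r_\ell$, and that every map $f_{L:\ell}$
is $1$-Lipschitz. Proposition 5 of \cite{jacot} bounds
$\|f_{L:1}\|_{M^\gamma(\pi)}$ by a constant times
$\|r\|_{\gamma/(\gamma+1)}$. Our first result is the converse.

\begin{thm}\label{thm:composition}
For every $\gamma>0$ there is $c_\gamma>0$ with the following property. For
all $L$ and all $r_1,\dots,r_L>0$, there are maps $f_\ell$ satisfying these
hypotheses, with $f_L$ scalar, and a distribution $\pi$ on $B_0$, such that
\[
\|f_{L:1}\|_{M^\gamma(\pi)}\ \ge\ c_\gamma
\Big(\sum_{\ell=1}^L r_\ell^{\frac{\gamma}{\gamma+1}}\Big)^{\frac{\gamma+1}{\gamma}}.
\]
\end{thm}
\begin{proof}[Sketch of proof]
Layer $\ell$ writes a share of a codeword proportional to
$r_\ell^{\gamma/(\gamma+1)}$, and the last layer decodes. The complete proof
is in Section \ref{sec:onelevel}.
\end{proof}

In this example, each layer strongly amplifies what the previous one wrote.
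One could hope that forbidding this restores subadditivity. We now turn to
ResNets, where we show that it does not.

\subsection{Stable ResNets}

A ResNet of depth $L$ and hidden dimension $d$ is a sequence of maps
\[
f_\ell(\alpha)=\alpha+W_\ell\,\sigma\big(V_\ell(\alpha,1)\big),
\qquad\alpha\in\R^d.
\]
The input $x\in\{\pm1\}^n$ occupies the first $n$ coordinates, the others
start at $0$, and $f_\theta(x)$ is one coordinate of the final state. We
require a box $B=\prod_i[-c_i,c_i]$ that contains the initial states and
satisfies $f_\ell(B)\subset B$ for all $\ell$. The \emph{mass} of layer $\ell$
is
\[
m_\ell=\big\|\,|W_\ell|\,|V_\ell|\,(c,1)\big\|_1,
\]
with entrywise absolute values. It bounds how far the layer moves any point
of $B$. For $K\ge1$, the network is \emph{$K$-stable} if every $f_{j:i}$ is
$K$-Lipschitz on all of $\R^d$.

The complexity $R(\theta)$ of \cite{jacot} is the case $p=\frac23$ of
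\[
R_p(\theta)^p=\inf_{(D_\ell)}\ \sum_{\ell=1}^L
\big\|D_\ell|W_\ell||V_\ell|C_{\ell-1}\big\|_1^p
+\|D_0W_{in}S\|_1^p+\|W_{out}C_L\|_1^p .
\]
Here $W_{in},W_{out}$ are the input and output matrices, and the diagonal
matrices $S$ and $C_\ell$ hold the sides of the input domain and the suprema
of the activations. The diagonal matrix $D_\ell$ must make
$W_{out}f_{L:\ell+1}\circ D_\ell^{-1}$ a $1$-Lipschitz map. For a $K$-stable
network with outputs in $[-1,1]$, the choice $D_\ell=KI$ gives
\begin{equation}\label{eq:R}
R_p(\theta)^p\le (K\|m\|_p)^p+(2Kn)^p+1 .
\end{equation}
Invariance of the box is not required in \cite{jacot}. We impose it because it
justifies clamping in the pruning argument. Like stability, it is an extra
constraint that our examples meet.

\begin{thm}\label{thm:memorize}
Let $F:\{\pm1\}^n\to\{0,1\}$ be arbitrary.
\begin{enumerate}
\item For every $\delta>0$ there are $K$ and $n_0$, depending only on
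$\delta$, such that for $n\ge n_0$ and $t\in(0,1]$ some $K$-stable ResNet has
\[
f_\theta=t\,2^{-\delta n}F,\qquad \|m\|_1\le t,\qquad
L\le2^{(1+\delta)n},\qquad d=O_\delta(n).
\]
\item Some $O(n^2)$-stable ResNet has $f_\theta=F$, $\|m\|_1=O(n^4)$ and
$d=O(n^3)$. In particular, $R_1(\theta)=O(n^6)$.
\end{enumerate}
\end{thm}

Part (2) is not tied to the formula for $R_1$. Let $\mathcal N$ be any
complexity measure that charges a residual layer at most its mass and
satisfies
\[
\mathcal N(f_{L:1})\le c\sum_\ell\Lip(f_{L:\ell+1})\,\mathcal N(f_\ell)
\]
with $c$ independent of $L$. Then every Boolean function is a coordinate of a
map with $\mathcal N=O(n^6)$, although almost all of them need circuits of
size $\Omega(2^n/n)$.

\subsection{The rate attached to each power}

Let $\Gamma(p,K)$ be the best HTMC rate that $\|m\|_p$ guarantees. Precisely,
it is the infimum of the $\gamma$ for which there is a constant $c$ such that
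\[
C(f_\theta,\epsilon)\le c\,d^{\,c}\,\epsilon^{-\gamma}
\]
for all $K$-stable ResNets with $\|m\|_p\le1$, all $\pi$, and all
$\epsilon\in(0,1)$. It is nondecreasing in $K$.

\begin{thm}\label{thm:rate}
For all $p\in[\frac23,1)$,
\[
\lim_{K\to\infty}\Gamma(p,K)=\frac{p}{1-p}.
\]
For $p=1$, one has $\Gamma(1,1)\le2$, whereas
$\Gamma(1,K)=\Omega(\sqrt K)$ as $K\to\infty$.
\end{thm}
\begin{proof}[Structure of the proof]
The upper bounds come from the pruning bound of Section \ref{sec:pruning},
which follows the argument of \cite{jacot}. The new part is the lower bounds.
They come, like Theorem \ref{thm:memorize}, from the construction of Section
\ref{sec:construction}, with the parameters chosen in Section
\ref{sec:parameters}.
\end{proof}

Thus $\frac23$ is the largest power that guarantees the Monte Carlo rate for
stable networks. At $p=1$ the Lipschitz constant, which usually only affects
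prefactors, enters the exponent. We record two consequences, one for circuit
size and one for generalization.

\begin{cor}\label{cor}
\begin{enumerate}
\item If $\frac{\gamma}{\gamma+1}<p\le1$, there is a fixed input dimension
$d_{in}$ such that $\|f_\theta\|_{M^\gamma(\pi)}/R_p(\theta)$ is unbounded
over ResNets and distributions $\pi$ on $[-1,1]^{d_{in}}$.
\item Let $c,\kappa\ge0$. Suppose that for every $n$ and every distribution
on $\{\pm1\}^n\times\{0,1\}$, with probability at least $\frac12$ over $N$
samples, the following holds. Every $K$-stable ResNet with $\|m\|_1\le1$ that
interpolates, $f_\theta(x_i)=ay_i$ for some $a\in(0,1]$, satisfies
\[
\Pr\big(|f_\theta(x)-ay|>a/2\big)\le c\,(Kd/a)^c\,\frac{L^\kappa}{\sqrt N}.
\]
Then $\kappa\ge\frac12$.
\end{enumerate}
\end{cor}

The power $\frac{\gamma}{\gamma+1}$ in (1) is exactly the one that appears in
the proof of the pruning bound \cite[Theorem 11]{jacot}. The factor $\sqrt L$
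in (2) is exactly the one allowed by $\|m\|_{2/3}\le\sqrt L\,\|m\|_1$.

\section{Composition and the HTMC Norm}

Section \ref{sec:basic} collects some classical facts about codes and
circuits. Section \ref{sec:onelevel} then proves Theorem
\ref{thm:composition}, for which a single level of coding is enough.

\subsection{Basic Properties}\label{sec:basic}

Every Boolean function of $n$ bits has a circuit of size $O(2^n/n)$
\cite{lupanov}. For every $k$ there is a code $\mathcal C\subset\{\pm1\}^k$
with at least $e^{k/8}$ words, any two of which differ in at least $k/4$
places. Indeed a Hamming ball of radius $k/4$ has measure at most $e^{-k/8}$
by Hoeffding's inequality, so the words can be chosen greedily. Our circuit
lower bounds all come from Shannon's counting argument.

\begin{prop}\label{prop:count}
Let $\mathcal G$ be a finite family of $\{0,1\}$-valued functions of $d_{in}$
variables, at mutual distance at least $\frac13$ in $L_2(\pi)$. If
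$H=\log|\mathcal G|$ exceeds both $d_{in}$ and a universal constant, then some
$g\in\mathcal G$ has $C(g,\frac1{12})=\Omega(H/\log H)$.
\end{prop}
\begin{proof}
There are $(T+d_{in})^{O(T)}$ circuits of size at most $T$. If multiples of
one circuit approximate different members of $\mathcal G$ within
$\frac1{12}$, then these multiples lie on a line, have norm at most
$\frac{13}{12}$, and are $\frac16$ apart. So one circuit serves at most $14$
members. If size $T$ suffices for all of $\mathcal G$, then
$e^H\le14(T+d_{in})^{O(T)}$, which gives the claim.
\end{proof}

Taking the words of a code of length $2^n$ as truth tables, we obtain for
large $n$ a function $F_n:\{\pm1\}^n\to\{0,1\}$ such that, for uniform $\pi$
and all $a>0$,
\begin{equation}\label{eq:hard}
C(aF_n,a/12)=\Omega(2^n/n).
\end{equation}

\subsection{One level of coding}\label{sec:onelevel}

\begin{proof}[Proof of Theorem \ref{thm:composition}]
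Let $p=\frac{\gamma}{\gamma+1}$ and $\bar r_\ell=r_\ell/\|r\|_p$. Choose
$k_0\ge32$ with $k_0\bar r_\ell^{\,p}\ge1$ for all $\ell$, and set
$k_\ell=\lceil k_0\bar r_\ell^{\,p}\rceil$ and $k=\sum_\ell k_\ell$. Then
$k\ge k_0$ and
\[
\eta_\ell:=k_\ell/k\le2\bar r_\ell^{\,p}.
\]
Fix a code $\mathcal C\subset\{\pm1\}^k$ as above, and split vectors
$y\in\R^k$ into blocks $y^1,\dots,y^L$ of lengths $k_1,\dots,k_L$. These data
stay fixed while a further integer $n$ is taken large. Put $T=k2^n/n$.

\textbf{1. The maps.} Consider a table $w:\{\pm1\}^n\to\mathcal C$, and extend
it to $[-1,1]^n$ by $w(x)=w(\operatorname{sign}x)\min_i|x_i|$. Each coordinate
of $w$ is continuous and $1$-Lipschitz on every orthant, hence $1$-Lipschitz.
For $y,z\in[-1,1]^k$, define the decoder
\[
G(y,z)=\max_{c\in\mathcal C,\ i:\,c_i=1}\
\min\Big\{\sigma\big(1-\tfrac2k\|y-c\|_1\big),\ \sigma(z_i)\Big\}.
\]
Distinct codewords are at $\ell_1$ distance at least $k/2$, so
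$G(c,e_i)=1_{c_i=1}$ for $c\in\mathcal C$. Moreover
\begin{equation}\label{eq:G}
|G(y,z)-G(y',z')|\le\tfrac2k\|y-y'\|_1+\|z-z'\|.
\end{equation}
For $\ell<L$, let $g_\ell$ append the block $w^\ell(x)$ to the state
$(x,z,y^1,\dots,y^{\ell-1})$. Let $g_L$ append $w^L(x)$ and return $G(y,z)$.
All coordinates stay in $[-1,1]$.

For $1\le\ell<L$, let $D_\ell$ multiply the newest block $y^\ell$ by
$\sqrt{k_\ell}/k$ and fix the other coordinates. Let $D_0=I$ and
$D_L=\frac14$. We take $f_\ell=D_\ell\circ g_\ell\circ D_{\ell-1}^{-1}$, and
let $B_\ell$ be the image of the cube under $D_\ell$.

\textbf{2. Lipschitz constants.} Let $0\le\ell<L$. By \eqref{eq:G}, a change
$\Delta$ of the argument of $g_{L:\ell+1}$ changes its value by at most
\[
2\|\Delta x\|+\|\Delta z\|+\tfrac{2}{\sqrt k}\|\Delta y^{<\ell}\|
+\tfrac{2\sqrt{k_\ell}}{k}\|\Delta y^\ell\|\le4\|D_\ell\Delta\|,
\]
where the terms in $y$ are absent if $\ell=0$. Hence
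$\Lip(f_{L:\ell+1})\le1$.

\textbf{3. Norms of the layers.} Let $\bar f_\ell$ be $f_\ell$ with $w^\ell$
replaced by $0$. Then $\|f_\ell-\bar f_\ell\|_\infty\le\eta_\ell$, by the
definition of $D_\ell$ if $\ell<L$ and by \eqref{eq:G} if $\ell=L$. Apart from
looking up $w^\ell(\operatorname{sign}x)$, evaluating either map takes
$O_k(n)$ additions, multiplications and comparisons. To uniform accuracy
$\epsilon/2$ these cost $Q(\epsilon)=O_k(n\log^2(2+n/\epsilon))$ nodes. The
lookup costs $O(k_\ell2^n/n)=O(\eta_\ell T)$ nodes, and it can be omitted if
$\epsilon\ge2\eta_\ell$. If $\epsilon\ge\sqrt{n+2k}$, the empty circuit
suffices. Therefore
\[
\|f_\ell\|^\gamma_{M^\gamma(L_\infty)}\le
\sup_{\epsilon\le\sqrt{n+2k}}\epsilon^\gamma Q(\epsilon)
+(2\eta_\ell)^\gamma\,O(\eta_\ell T).
\]
The first term is at most polynomial in $n$, and the second is exponential.
Since $\eta_\ell^{\gamma+1}\le2^{\gamma+1}\bar r_\ell^{\,\gamma}$, for large
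$n$ we obtain
$\|f_\ell\|_{M^\gamma(L_\infty)}\le A_\gamma\bar r_\ell T^{1/\gamma}$ for all
$\ell$ and all tables, where $A_\gamma$ depends only on $\gamma$.

\textbf{4. Norm of the composition.} Let $\pi$ be uniform on the pairs
$(x,e_i)$ with $x\in\{\pm1\}^n$ and $i\le k$. There
$4f_{L:1}(x,e_i)=1_{w(x)_i=1}$. At most $2^{2^n}|\mathcal C|^{2^{n-1}}$ tables
agree with a given table on half of the points or more. A greedy choice thus
gives at least $\exp(2^n(k/16-\log2))\ge\exp(k2^n/32)$ tables, any two of
which differ on half of the points. The corresponding functions $4f_{L:1}$
are at squared distance at least $\frac12\cdot\frac14>\frac19$. By Proposition
\ref{prop:count}, for large $n$ one of these tables gives
$C(f_{L:1},\frac1{48})=\Omega(T)$. Hence
$\|f_{L:1}\|_{M^\gamma(\pi)}\ge a_\gamma T^{1/\gamma}$, where $a_\gamma>0$
depends only on $\gamma$.

Finally, dilate all the boxes by $\|r\|_p/(A_\gamma T^{1/\gamma})$. This
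preserves the Lipschitz constants and multiplies every HTMC norm by that
factor. The theorem follows with $c_\gamma=a_\gamma/A_\gamma$.
\end{proof}

\section{ResNets as Decoders}

We first prove the upper bounds in Section \ref{sec:pruning}. Section
\ref{sec:construction} contains the main construction, and Section
\ref{sec:parameters} derives the remaining results from it.

\subsection{Pruning Bound}\label{sec:pruning}

The following is a version of the Poisson pruning of \cite{jacot}. We allow a
factor $d$ and logarithms, which keeps the proof short. Its second part shows
when the errors of different layers do cancel.

\begin{prop}\label{prop:prune}
Let $\epsilon\in(0,1)$. A ResNet satisfies
$C(f_\theta,11\epsilon)=O\big(dS\log^2(dKS/\epsilon)\big)$ in each of the
following cases:
\begin{enumerate}
\item it is $K$-stable and $S=2+(K\|m\|_p/\epsilon)^\gamma$, where
$\gamma\ge2$ and $p=\frac{\gamma}{\gamma+1}$;
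\item $\prod_\ell\max\{1,\Lip(f_\ell)\}\le K$ and
$S=2+(K\|m\|_1/\epsilon)^2$.
\end{enumerate}
\end{prop}
\begin{proof}
Neurons of mass zero vanish on $B$ and can be dropped. Write
$f_\ell(\alpha)=\alpha+\sum_i\mu_i\phi_i(\alpha)$, where $\sum_i\mu_i=m_\ell$
and each $\phi_i$ has the form $w\,\sigma(\langle v,(\alpha,1)\rangle)$ with
$\|w\|_1=\langle|v|,(c,1)\rangle=1$. Thus $\|\phi_i\|\le1$ on $B$.

Put $\eta=\epsilon/(KS)$. To prune layer $\ell$ at an intensity $\nu_\ell$,
draw independently a Poisson number of copies of each neuron, with mean
$\nu_\ell\mu_i/m_\ell$. Each copy adds $(m_\ell/\nu_\ell)\phi_i(\alpha)$,
computed within $\eta$. We then clamp the state to $B$, which does not
increase its distance to any point of $B$. Before clamping, the result
estimates $f_\ell(\alpha)$ with bias and variance at most
\[
b_\ell=\eta\nu_\ell,\qquad v_\ell=2m_\ell^2/\nu_\ell+2\eta^2\nu_\ell .
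\]
Let $\alpha_\ell$ and $\tilde\alpha_\ell$ be the true and pruned states. Let
$E_\ell$ be the root mean square of $\|\tilde\alpha_\ell-\alpha_\ell\|$ over
the input and the sampling.

(1) Let $\epsilon_\ell=\frac\epsilon K(m_\ell/\|m\|_p)^p$. Delete layer $\ell$
if $m_\ell\le\epsilon_\ell$, and otherwise take
$\nu_\ell=(m_\ell/\epsilon_\ell)^2\ge1$. As $\gamma(1-p)=p$, we have
$\sum\nu_\ell\le\sum(m_\ell/\epsilon_\ell)^\gamma\le S$. The root mean square
of $\|\tilde\alpha_\ell-f_\ell(\tilde\alpha_{\ell-1})\|$ is at most
$2\epsilon_\ell+3\eta\nu_\ell$, with $\nu_\ell=0$ for deleted layers. Since
\[
\tilde\alpha_L-\alpha_L=\sum_\ell\Big[f_{L:\ell+1}(\tilde\alpha_\ell)
-f_{L:\ell+1}\big(f_\ell(\tilde\alpha_{\ell-1})\big)\Big],
\]
we obtain $E_L\le K\sum_\ell(2\epsilon_\ell+3\eta\nu_\ell)\le5\epsilon$.

(2) Take $\nu_\ell=Sm_\ell/\|m\|_1$. Conditioning on the earlier layers gives
$E_\ell^2\le(\Lip(f_\ell)E_{\ell-1}+b_\ell)^2+v_\ell$. By induction,
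$E_L\le K\big(\sum b_\ell+(\sum v_\ell)^{1/2}\big)\le3\epsilon$.

In both cases $m_\ell/\nu_\ell\le1$ for the layers that are kept, and by
Markov's inequality some outcome has error at most $10\epsilon$ and at most
$3S$ copies in total.

It remains to implement this outcome. Round the contribution of each copy to
$\zeta\mathbb Z^d$, where $\zeta$ is the largest power of two below
$\eta/(2\sqrt d)$. Every coordinate of the state then has the exact form
$s_jc_j+k_j\zeta$, with $s_j\in\{0,\pm1\}$ and an integer
$|k_j|\le(1+6S)/\zeta$. Clamping compares $k_j$ with fixed integers. The
preactivation of a neuron is
$v_{d+1}+\sum_j\big(s_j(v_jc_j)+k_j(v_j\zeta)\big)$. Inside $B$, $k_j\ne0$
forces $\zeta\le2c_j$, so all the constants that matter have absolute value at
most $2$. Each copy therefore costs $O(d)$ arithmetic operations on numbers of
$O(\log(dKS/\epsilon))$ bits. Writing the output within $\epsilon$ completes
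the circuit.
\end{proof}

\subsection{Construction Bound}\label{sec:construction}

A single long code needs an expensive decoder and a large amplification. We
avoid both by nesting $h$ Reed--Solomon codes of length $q$ and dimension $b$.
Each level multiplies the size of the table by $b$, while it only loses a
fraction of about $b/q$ of the amplitude. The Lipschitz constants of the
levels do not multiply, because the decoders are nonexpansive in a common
norm built from $\ell_\infty$ norms. The conversion to the Euclidean norm is
paid only once.

\begin{prop}\label{prop:construct}
Let $\beta\ge1$ be an integer, $b=2^\beta$, $q\ge2b$ a prime, and $\tau>0$. Put
\[
h=\lceil n/\beta\rceil,\qquad
\rho=\Big(1-\frac1q\Big)\Big(1-\frac{b-1}q\Big).
\]
For every $F:\{\pm1\}^n\to\{0,1\}$ there is a $K$-stable ResNet with
$f_\theta=\tau\rho^hF$ and
\[
K=O\big((1+\tau)\sqrt\beta\,q^{\frac b2+1}\big),\quad
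\|m\|_1=O(\tau\beta q^{b+2}),\quad d=O(nq^b),\quad L=O(q^{b+h}).
\]
The implied constants are universal.
\end{prop}
\begin{proof}
Split the input into blocks $x^1,\dots,x^h$ of lengths $\beta_j\le\beta$.
Identify the strings $v\in\{\pm1\}^{\beta_j}$ with distinct elements
$\bar v\in\F_q$. By interpolation there is a polynomial
$\hat F:\F_q^h\to\F_q$, of degree less than $b$ in each variable, with
$\hat F(\bar x^1,\dots,\bar x^h)=F(x)$. Let $\mathcal P$ be the set of the
$q^b$ univariate polynomials of degree less than $b$. Set
$\lambda=1-\frac1q$ and
\[
a_j=\tau\rho^jq^{\,j-h},\qquad\text{so that}\qquad
a_j=\lambda(q-b+1)\,a_{j-1}.
\]
Since $\rho\ge\frac14$ and $q\ge5$, we have $a_{j-1}\le a_j$ and
$qa_{j-1}\le4a_j$.

\textbf{1. The layers.} Besides $x$, which is never modified, the state holds
\emph{symbol registers} $u_j\in\R^{\F_q}$ for $0\le j\le h$ and \emph{score
registers} $s_j\in\R^{\mathcal P}$ for $1\le j\le h$. The registers of index
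$j$ form level $j$. The box $B$ is given by
\[
\|x\|_\infty\le1,\qquad\|u_j\|_\infty\le a_j,\qquad\|s_j\|_\infty\le qa_{j-1}.
\]
Write $[t]_c$ for $t$ clamped to $[-c,c]$. The affine function
$H_v(x^j)=\frac12(\beta_j-\langle v,x^j\rangle)$ is nonnegative on $B$, and on
binary strings it is the Hamming distance to $v$. There are three types of
layers.
\begin{itemize}
\item $\mathsf{Write}(t)$, for $t\in\F_q$, sets $u_0\leftarrow a_0e_t$.
\item $\mathsf{Vote}(j,i)$, for $i\in\F_q$, sets
\[
s_j(P)\leftarrow\big[s_j(P)+u_{j-1}(P(i))\big]_{qa_{j-1}}
\qquad\text{for all }P\in\mathcal P,
\]
and simultaneously sets level $j-1$ to zero.
\item $\mathsf{Pick}(j,P,v)$, for $P\in\mathcal P$ and
$v\in\{\pm1\}^{\beta_j}$, replaces $u_j(P(\bar v))$ by its maximum with the
\emph{candidate}
\[
\lambda\big(s_j(P)-(b-1)a_{j-1}\big)-a_jH_v(x^j).
\]
\end{itemize}
Each of them is a single residual layer, by the identities
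\begin{gather*}
t=\sigma(t)-\sigma(-t),\qquad \max\{t,t'\}=t+\sigma(t'-t),\\
[t]_c=\sigma(t+c)-\sigma(t-c)-\sigma(c).
\end{gather*}
Each maps $B$ into itself, since a candidate is at most $a_j$ on $B$. From
these identities, the three masses are $O(qa_0)$, $O(q^ba_j)$ and
$O(\beta a_j)$ respectively.

\textbf{2. The network.} For $z\in\F_q^{h-j}$ we define a list of layers
$\mathsf{Eval}_j(z)$ recursively. The list $\mathsf{Eval}_0(z)$ is the single
layer $\mathsf{Write}(\hat F(z))$. For $j\ge1$, the list $\mathsf{Eval}_j(z)$
consists of
\begin{enumerate}
\item[(a)] $\mathsf{Eval}_{j-1}(i,z)$ followed by $\mathsf{Vote}(j,i)$, for
each $i\in\F_q$ in turn;
\item[(b)] all the layers $\mathsf{Pick}(j,P,v)$, in any order.
\end{enumerate}
The network is $\mathsf{Eval}_h$, and its output is $u_h(1)$. Only the
$\mathsf{Write}$ layers depend on $F$.

There are $q^{h-j}$ calls of level $j$. Apart from its subcalls, each has at
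most $q+bq^b$ layers, of total mass $O(\beta q^{b+1}a_j)$. Now
$q^{h-j}a_j=\tau\rho^j$ and $\sum_j\rho^j\le q$. This gives the bounds on $L$
and $\|m\|_1$. Also $d=n+(h+1)q+hq^b$.

\textbf{3. Correctness.} Let $x$ be binary, and suppose that levels
$0,\dots,j$ are zero. We claim that $\mathsf{Eval}_j(z)$ does not modify the
higher levels, returns the lower levels to zero, and produces
\[
u_j=a_j\,e_{\hat F(\bar x^1,\dots,\bar x^j,z)}.
\]
This is clear for $j=0$. For $j\ge1$, let
$P^*=\hat F(\bar x^1,\dots,\bar x^{j-1},\,\cdot\,,z)\in\mathcal P$. By
induction, subcall $i$ produces $u_{j-1}=a_{j-1}e_{P^*(i)}$, and the vote that
follows clears level $j-1$ for the next subcall. After (a), therefore,
\[
s_j(P)=a_{j-1}\,\#\{i\in\F_q:P(i)=P^*(i)\}.
\]
If $P\ne P^*$, this is at most $(b-1)a_{j-1}$, so all the candidates of $P$
are nonpositive. The candidates of $P^*$ are $a_j(1-H_v(x^j))$, which equals
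$a_j$ for $v=x^j$ and is nonpositive otherwise. Thus (b) produces
$u_j=a_je_{P^*(\bar x^j)}$, as claimed. For $j=h$, we obtain
$f_\theta=a_hF=\tau\rho^hF$.

\textbf{4. Stability.} Run any block of consecutive layers from two arbitrary
points of $\R^d$, and let $\Delta$ be the difference of the two states. Define
\[
g_0=\|\Delta u_0\|_\infty,\qquad
g_j=\max\{\|\Delta u_j\|_\infty,\ \lambda\|\Delta s_j\|_\infty\},\qquad
\Phi_J=\sum_{j\le J}\lambda^{J-j}g_j .
\]
A $\mathsf{Write}$ layer sets $g_0$ to zero. The layer $\mathsf{Vote}(j,i)$
increases $g_j$ by at most $\lambda g_{j-1}$ and sets $g_{j-1}$ to zero.
Neither of them increases any $\Phi_J$.

A run of consecutive $\mathsf{Pick}$ layers of level $j$ replaces each entry
of $u_j$ by a maximum of its old value and of some candidates. Between the two
states, each candidate differs by at most
$\lambda\|\Delta s_j\|_\infty+a_j\sqrt\beta\,\|\Delta x^j\|$. So the run,
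whether complete or not, increases $g_j$ by at most
$a_j\sqrt\beta\,\|\Delta x^j\|$. The block meets at most $q^{h-j}$ such runs,
and $q^{h-j}a_j\le\tau$.

Use primes for the values at the end of the block, no primes for those at its
start, and set $\Delta x^0=0$. We have shown that for every $J$,
\[
g'_J\le\Phi'_J\le\sum_{j\le J}\lambda^{J-j}
\big(g_j+\tau\sqrt\beta\,\|\Delta x^j\|\big).
\]
Convolution with $(\lambda^j)_{j\ge0}$ has norm at most $1/(1-\lambda)=q$ on
$\ell_2$, and $\|g\|\le\|\Delta\|$. Hence
$\|g'\|\le q(1+\tau\sqrt\beta)\|\Delta\|$, and
\[
\|\Delta'\|\le\|\Delta x\|+\sqrt{q+q^b\lambda^{-2}}\;\|g'\|
\le\Big(1+2q^{\frac b2+1}(1+\tau\sqrt\beta)\Big)\|\Delta\|.
\]
This is the stated bound on $K$.
\end{proof}

\subsection{Choice of Parameters}\label{sec:parameters}

Codes of constant rate keep the depth nearly linear in the size of the table.
Codes of dimension two and length about $n$ keep almost all of the amplitude.

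\begin{proof}[Proof of Theorem \ref{thm:memorize}]
(1) Take $\beta=\lceil4/\delta\rceil$, a prime $q\in[2b,4b]$, and
$\tau=t2^{-\delta n}\rho^{-h}$. Since $\rho^{-h}\le4^h\le4\cdot2^{\delta n/2}$,
we have $\tau\le4t2^{-\delta n/2}$. So $K=O_\delta(1)$, and $\|m\|_1\le t$ for
large $n$. Also $L=O_\delta((4b)^h)=O_\delta(2^{(1+\delta/2)n})$.

(2) We may assume $n\ge2$. Take $\beta=1$, a prime $q\in[2n,4n]$, and
$\tau=\rho^{-n}$. Then $\rho^n\ge(1-\frac1{2n})^{2n}\ge\frac14$, so
$\tau\le4$. The bound on $R_1$ follows from \eqref{eq:R}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
Proposition \ref{prop:prune} gives $\Gamma(p,K)\le\frac p{1-p}$ for
$p\in[\frac23,1)$, and $\Gamma(1,1)\le2$.

For the converse, apply Theorem \ref{thm:memorize}(1) to the function $F_n$ of
\eqref{eq:hard}, with $t=2^{-(1+\delta)n(1-p)/p}$. H\"older's inequality gives
$\|m\|_p\le L^{(1-p)/p}\|m\|_1\le1$, and $f_\theta=aF_n$ with
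\begin{equation}\label{eq:amplitude}
a=2^{-\left((1+\delta)\frac{1-p}p+\delta\right)n}.
\end{equation}
Any rate $\gamma$ admissible in the definition of $\Gamma(p,K)$ must satisfy
$2^n\le n^{O(1)}a^{-\gamma}$ for large $n$. Hence
$\Gamma(p,K)\ge\big((1+\delta)\frac{1-p}p+\delta\big)^{-1}$ for $K=K(\delta)$.
Now let $\delta\to0$.

For $p=1$ and large $K$, use Proposition \ref{prop:construct} with $\beta=1$.
We can choose a prime $q=\Theta(\sqrt K)$ and $\tau=\Theta(q^{-4})$ so that the
network is $K$-stable with $\|m\|_1\le1$, for every $n$. Its amplitude is
$a=\tau(1-\frac1q)^{2n}\ge\tau2^{-4n/q}$. The same argument gives
$\Gamma(1,K)\ge q/4$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
(1) Let $n=kd_{in}$ and $\xi=2^{-k}/k$. Let $\pi$ be uniform on the points of
$[-1,1]^{d_{in}}$ whose coordinates are odd multiples of $2^{-k}$. For each
input coordinate $y$, and for $i=1,\dots,k$, use one layer that writes
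$\frac1k[y]_{2^{-k}}$ over a new coordinate and simultaneously replaces $y$ by
$|y|-2^{-i}$. Just before step $i$, the value of $y$ is an odd multiple of
$2^{-k}$ in $(-2^{1-i},2^{1-i})$. Its $k$ successive signs therefore determine
its initial value, and these $n$ layers map the support of $\pi$ bijectively
onto $\{\pm\xi\}^n$. They keep $y$ in $[-1,1]$ and the new coordinates in
$[-\xi,\xi]$. Each has mass $O(1)$, and together they are $\sqrt2$-stable.

Follow them by the network of amplitude \eqref{eq:amplitude} for a function
$F$, dilated by $\xi$, that is, with its biases and its box multiplied by
$\xi$. That network exists for every $p\in(0,1]$. The result is
$O_\delta(1)$-stable, and $R_p(\theta)=n^{O(1)}$ as in \eqref{eq:R}.
Proposition \ref{prop:count} provides an $F$ for which
$\|f_\theta\|_{M^\gamma(\pi)}=\Omega\big(\xi a(2^n/n)^{1/\gamma}\big)$. This
grows exponentially in $n$ as soon as
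\[
\frac1\gamma>(1+\delta)\frac{1-p}p+\delta+\frac1{d_{in}},
\]
which holds for small $\delta$ and large $d_{in}$.

(2) Let $x$ be uniform, $y=1$ and $N=2^{n-1}$. Apply Theorem
\ref{thm:memorize}(1), with $t=1$, to the indicator function of the sample.
The network interpolates with $a=2^{-\delta n}$, and its error is at least
$\frac12$. Letting $n\to\infty$ in the assumed bound gives
$c\delta+\kappa(1+\delta)\ge\frac12$, and $\delta>0$ is arbitrary.
\end{proof}

\section{Conclusion}

Sums and compositions obey different laws in the HTMC regime. Sampling makes
sums subadditive, while for compositions the elementary exponent
$\frac\gamma{\gamma+1}$ is exact. The power $\frac23$ in the definition of
$R(\theta)$ is thus forced: a larger power $p$ degrades the guaranteed rate to
$\frac p{1-p}$, and the power $1$ guarantees no rate at all. A measure that
adds up the layers linearly has to control more than activations and
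Lipschitz constants of blocks. Proposition \ref{prop:prune} shows that the
product of the Lipschitz constants is enough, at the price of multiplying
under composition.

Our networks are exponentially deep, and most of their layers apply weights of
order one to tiny activations. They say nothing about unweighted parameter
norms, or about which networks gradient descent finds. We have also not
determined $\Gamma(1,K)$ for a fixed $K>1$. We do not know whether it is
finite, or whether it exceeds $2$ as soon as $K>1$.

\end{document}
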